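# Sparse Vectors from One Hidden Layer: Short Proofs for Compressed Sensing with Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed sensing recovers a signal from few linear measurements by assuming that it lies near a known set, such as the sparse vectors or the range of a generative model. Kamath, Karmalkar and Price showed that the first assumption is a special case of the second: for $1\le k\le n$, the $k$-sparse vectors in $\mathbb{R}^n$ are exactly the range of a ReLU network with $k+1$ inputs, two hidden layers and width $O(n)$. We prove this with an explicit formula, whose analysis needs only the factorization and interpolation of polynomials in one variable. The network has one hidden layer of $4n$ units, a linear output layer, integer weights and no biases.

We also give a short proof of their companion lower bound. For a fixed approximation factor and additive error $\delta\le Lr/4$, recovery relative to some $L$-Lipschitz model on the $k$-dimensional ball of radius $r$ needs $\Omega(\min(k\log(Lr/\delta),n))$ measurements.

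## 1 Introduction

A vector $x\in\mathbb{R}^n$ is not determined by $m<n$ linear measurements $Ax$, but it can be estimated from them if it is close to a sufficiently small set. The traditional choice is the set of $k$-sparse vectors,
$$\Sigma_k=\{y\in\mathbb{R}^n \mid \|y\|_0\le k\}.$$
Bora, Jalal, Price and Dimakis [BJPD17] replaced it by the range of a generative model $G:\mathbb{R}^k\to\mathbb{R}^n$. When $G$ is $L$-Lipschitz, they use $O(k\log(Lr/\delta))$ random measurements to obtain, with high probability, an estimate $\hat x$ with
$$\|\hat x-x\|_2\le C\min_{\|z\|_2\le r}\|G(z)-x\|_2+\delta, \tag{1}$$
where $C$ is a constant. When $G$ is a ReLU network of depth $\ell$ and width $W$, they use $O(k\ell\log W)$ measurements and need neither the radius $r$ nor the error $\delta$.

Kamath, Karmalkar and Price [KKP20, Theorem 2.2] connected the two settings by showing that $\Sigma_k$ is the range of a ReLU network with $k+1$ inputs, two hidden layers and width $O(n)$. In particular, the guarantee for ReLU networks contains sparse recovery from $O(k\log n)$ measurements. Their network is random. Its analysis uses a separation estimate, an $\epsilon$-net of the sphere divided into dyadic shells, and union bounds over pairs of supports. An earlier version [KKP19] has an explicit trigonometric construction, but that one takes $2k$ inputs and width $O(nk)$.

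Our main contribution is a short deterministic proof of the full theorem, for all $1\le k\le n$. It establishes both inclusions between the range and $\Sigma_k$, and it needs only one hidden layer.

Several ingredients come from earlier work. From [KKP20] we keep the geometric plan: each output is nonzero only in a thin region around a hyperplane, and no $k+1$ of these regions meet. Daniely, Lazic, Singer and Talwar [DLST16, Section 7] encode a binary $k$-sparse vector by the coefficients of a polynomial of degree $2k$, and decode it by evaluation followed by a ReLU. Their decoder can return dense vectors on other inputs. Liu and Scarlett [LS19] use a double-triangle function, like our gadget below, to generate bounded group-sparse vectors. What we add is to let the *leading coefficient* of a degree-$k$ polynomial set the scale of the gadget. One count of roots then proves both inclusions.

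Kamath et al. also prove that the number of measurements used for (1) is optimal. Their argument combines error-correcting codes, discretization of $A$ and a reduction from Augmented Indexing. A related bound for noisy measurements is proved in [LS19] by minimax methods. We reprove the bound of [KKP19, Theorem 2.2], for fixed $C$ and $\delta\le Lr/4$, using a net and a reflection. The tools here are standard. Rotation-invariant inputs are commonly used in lower bounds for randomized approximation (see [Kun17]), and pairs of inputs with equal measurements are used for sparse recovery in [CDD09, GNPRS13].

## 2 Proof overview

We describe the network first and the lower bound second. Neither proof depends on the other.

### 2.1 A network for sparse vectors

Read the $k+1$ inputs as the coefficients of a polynomial $p(t)=at^k+\cdots$. Both $a$ and the values $p(4),p(8),\dots,p(4n)$ are linear in the input. Four ReLUs make the $i$th output equal to $p(4i)$ when $|p(4i)|\le a$, and to zero when $|p(4i)|\ge 2|a|$.

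A polynomial is small compared with its leading coefficient only near its roots, so at most $k$ outputs are nonzero. Conversely, we can prescribe any $k$ values of $p$ and still take $a$ as large as we like. Those $k$ values reach the output, and the same count forces all other outputs to vanish.

**Theorem 2.1.** *For all $1\le k\le n$, there is a ReLU network $G:\mathbb{R}^{k+1}\to\mathbb{R}^n$ with one hidden layer of $4n$ units, a linear output layer, integer weights and no biases, such that $\mathrm{Im}(G)=\Sigma_k$.*

To get exactly two hidden layers, as in [KKP20], insert a second ReLU layer with identity weights. It changes nothing, because its inputs are nonnegative.

### 2.2 A lower bound for Lipschitz models

A *scheme with $m$ measurements* draws a random matrix $A\in\mathbb{R}^{m\times n}$ independently of $x$, and computes $\hat x$ from $Ax$ and its random choices.

A Lipschitz model can pass close to every point of a sphere of radius $4\delta$ in dimension about $\min(k\log(Lr/\delta),n)$. A scheme achieving (1) must then estimate arbitrary points of that sphere. This takes a number of measurements proportional to the dimension.

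**Theorem 2.2.** *Fix $C\ge1$. For all $n,k\ge1$ and $L,r,\delta>0$ with $\delta\le Lr/4$, there is an $L$-Lipschitz $G:\mathbb{R}^k\to\mathbb{R}^n$ with the following property. If a scheme with $m$ measurements achieves (1) with probability at least $3/4$ for each $x\in\mathbb{R}^n$, then*
$$m=\Omega\big(\min(k\log(Lr/\delta),\,n)\big),$$
*where the implied constant depends only on $C$.*

## 3 One hidden layer for sparse vectors

**Notation.** We write $[n]=\{1,\dots,n\}$ and $[u]_+=\max(u,0)$. For $z=(z_0,\dots,z_k)\in\mathbb{R}^{k+1}$, let $p_z(t)=z_0+z_1t+\dots+z_kt^k$.

**The network.** For real $a$ and $u$, define the gadget
$$\phi_a(u)=-[u+2a]_+ +2[u+a]_+ -2[u-a]_+ +[u-2a]_+ ,$$
and set
$$G(z)_i=\phi_{z_k}\big(p_z(4i)\big),\qquad i\in[n]. \tag{2}$$
The hidden units are $[p_z(4i)+cz_k]_+$ for $i\in[n]$ and $c\in\{\pm1,\pm2\}$. Each applies a ReLU to a linear form in $z$ with integer coefficients, so $G$ has the architecture stated in Theorem 2.1.

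**Fact 3.1.** *If $|u|\le a$, then $\phi_a(u)=u$. If $|u|\ge2|a|$, then $\phi_a(u)=0$.*

*Proof.* For $a\ge0$, the points $-2a,-a,a,2a$ cut the line into five intervals. From left to right, $\phi_a(u)$ equals
$$0,\qquad -2a-u,\qquad u,\qquad 2a-u,\qquad 0 .$$
For $a<0$ only the second claim applies, and it follows from $\phi_a=-\phi_{-a}$. ∎

**Lemma 3.2.** *For every $z\in\mathbb{R}^{k+1}$, at most $k$ indices $i\in[n]$ satisfy $|p_z(4i)|<2|z_k|$.*

*Proof.* If $z_k=0$, there are none. Otherwise factor $p_z(t)=z_k\prod_{j=1}^k(t-\zeta_j)$ over $\mathbb{C}$. Each such index has $\prod_{j}|4i-\zeta_j|<2\le 2^k$, so the open disc of radius $2$ about $4i$ contains a root. These discs are disjoint, and there are at most $k$ roots. ∎

*Proof of Theorem 2.1.* By Fact 3.1, $G(z)_i\ne0$ requires $|p_z(4i)|<2|z_k|$. So Lemma 3.2 gives $\mathrm{Im}(G)\subseteq\Sigma_k$.

Conversely, let $y\in\Sigma_k$. Choose a set $S\subseteq[n]$ of size exactly $k$ containing the support of $y$, and a number $a>\|y\|_\infty$. By Lagrange interpolation, there is a real polynomial $q$ of degree less than $k$ with $q(4i)=y_i$ for all $i\in S$. Define $z$ by
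$$p_z(t)=a\prod_{i\in S}(t-4i)+q(t),$$
so that $z_k=a$.

For $i\in S$ we have $p_z(4i)=y_i$ and $|y_i|<a$, hence $G(z)_i=y_i$. These $k$ indices all satisfy the inequality in Lemma 3.2, so no other index does. Therefore $G(z)_i=0=y_i$ for $i\notin S$, and $G(z)=y$. ∎

The weights in (2) are as large as $(4n)^k+2$. The construction of [KKP20] also works at an exponential scale, with an angle parameter below $n^{-8k}$. This does not affect the application to sparse recovery, since the bound of [BJPD17] for ReLU networks does not depend on the weights.

## 4 Proof of the lower bound

All norms in this section are Euclidean. We first bound the cost of estimating the points of a sphere.

**Lemma 4.1.** *Let $V\subseteq\mathbb{R}^n$ be a subspace of dimension $d\ge1$, and let $R>0$. Suppose that for each $x\in V$ of norm $R$, a scheme with $m$ measurements achieves $\|\hat x-x\|\le R/2$ with probability at least $3/4$. Then $m\ge3d/8$.*

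*Proof.* Draw $x$ uniformly from the sphere of radius $R$ in $V$, independently of the scheme. Let $P$ be the orthogonal projection onto $V\cap\ker A$, a subspace of dimension at least $d-m$. Conditioned on the scheme's random choices, the reflection $x'=x-2Px$ is also uniform on the sphere. Since $Ax'=Ax$, the two inputs give the same estimate.

With probability at least $1/2$, this estimate is within $R/2$ of both $x$ and $x'$. In that event $\|Px\|=\|x-x'\|/2\le R/2$, so $\|x-Px\|^2\ge3R^2/4$. On the other hand, $x-Px$ is the projection of $x$ onto a subspace of $V$ that has dimension at most $m$ and is independent of $x$. Hence
$$\frac38R^2\le\mathbb{E}\,\|x-Px\|^2\le\frac mdR^2 .$$
∎

Next we construct a model with one input. The final model will consist of $k$ copies of it.

**Lemma 4.2.** *Let $b\ge1$ be an integer, let $\epsilon>0$, and put $N=(1+4/\epsilon)^b$. There is a $1$-Lipschitz curve $g:\mathbb{R}\to\mathbb{R}^b$ such that for every $v\in\mathbb{R}^b$, some $t$ satisfies*
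$$|t|\le8N\|v\|\qquad\text{and}\qquad\|g(t)-v\|\le\epsilon\|v\| .$$

*Proof.* A maximal $\epsilon/2$-separated subset of the unit ball is an $\epsilon/2$-net of it. It has at most $N$ points, since the open balls of radius $\epsilon/4$ around them are disjoint and lie in a ball of radius $1+\epsilon/4$. Walking from the origin to each point and back takes total length at most $2N$. So there is a $1$-Lipschitz path $\gamma:[2N,4N]\to\mathbb{R}^b$ that begins and ends at $0$ and visits the whole net.

Repeat this path at every scale: set $g(2^js)=2^j\gamma(s)$ for $j\in\mathbb{Z}$ and $s\in[2N,4N]$, and set $g(t)=0$ for $t\le0$. The pieces are $1$-Lipschitz, agree at their endpoints and tend to $0$ as $t\to0$. Thus $g$ is $1$-Lipschitz.

For $v=0$, take $t=0$. Otherwise choose $j$ with $2^{j-1}<\|v\|\le2^j$, and then $s$ with $\|\gamma(s)-2^{-j}v\|\le\epsilon/2$. The point $t=2^js$ satisfies both inequalities. ∎

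*Proof of Theorem 2.2.* Put $\rho=Lr/\delta\ge4$ and $D=1+16C$, and let
$$b=\max\big(1,\lfloor\log_D(\rho/32)\rfloor\big).$$
Since $\log_D32<2$, we have $\log_D\rho\le b+3\le4b$.

We first find an $L$-Lipschitz map $H:\mathbb{R}^k\to\mathbb{R}^{kb}$ such that every $x\in\mathbb{R}^{kb}$ of norm $4\delta$ satisfies
$$\min_{\|z\|\le r}\|H(z)-x\|\le\delta/C. \tag{3}$$
If $\rho<32D$, then $b=1$, and $H(z)=Lz$ works because $4\delta\le Lr$. Otherwise take $g$ from Lemma 4.2 with $\epsilon=1/(4C)$, so that $N=D^b\le\rho/32$. Set
$$H(z)=\big(g(Lz_1),\dots,g(Lz_k)\big),$$
which is $L$-Lipschitz. Apply the lemma to each of the $k$ blocks of $x$ and sum the squared inequalities. This gives a $z$ with $\|z\|\le8N\cdot4\delta/L\le r$ and $\|H(z)-x\|\le4\epsilon\delta=\delta/C$, proving (3).

Obtain $G$ by truncating the output of $H$ to length $n$, or padding it with zeros. This does not increase distances. Let $V$ be the span of the first $d=\min(kb,n)$ coordinate vectors of $\mathbb{R}^n$. Then (3) holds with $G$ in place of $H$ for every $x\in V$ of norm $4\delta$. For such $x$, the guarantee (1) implies $\|\hat x-x\|\le2\delta$. Lemma 4.1 with $R=4\delta$ now gives
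$$m\ge\frac38\min(kb,n)\ge\frac38\min\Big(\frac k4\log_D\frac{Lr}{\delta},\;n\Big).$$
∎
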